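# The quadratic assignment problem with general linear costs: most violated $ab$-cuts can take $(n!)^{2-o(1)}$ rounds

Claude

*Autonomous unpublished manuscript*

### although a single $ab$-cut suffices

**Abstract.** The linearization of Xia and Yuan is a small formulation of the quadratic assignment problem with a weak linear relaxation. Huber and Riedl strengthen it by $ab$-cuts, which are read off from dual solutions of transportation problems. They leave open whether the extremal solutions returned by a solver are a good source of coefficients.

We determine the worst-case number of rounds of the resulting cutting plane loop, up to lower-order terms in the exponent. With extremal cuts it is at most $n^{2n-2}$. For every large $n$ we construct an instance on which every run that adds most violated cuts takes at least $(n/(17\log_2 n))^{2n}=(n!)^{2-o(1)}$ rounds. This holds for all choices of optimal solutions of the relaxations and all convex combinations of optimal extremal dual solutions. The instance has nonnegative, nonsymmetric flow and distance matrices, a general linear cost matrix and polynomial encoding length. One well-chosen $ab$-cut solves it.

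**Keywords:** quadratic assignment problem · linearization · cutting planes · worst-case analysis

## 1 The quadratic assignment problem

The quadratic assignment problem (QAP) goes back to Koopmans and Beckmann [13]. Given $n\times n$ matrices $P=(p_{ik})$, $D=(d_{jl})$ and $C=(c_{ij})$, it reads

$$\min\ \sum_{i,j,k,l}p_{ik}d_{jl}x_{ij}x_{kl}+\langle C,x\rangle\qquad\text{s.t. } x\in X_n,$$

where $X_n$ is the set of permutation matrices. We write $LX_n$ for its convex hull, the set of doubly stochastic matrices.

Two standard linearizations are those of Adams and Johnson [1], with $O(n^4)$ variables, and of Xia and Yuan [16], with $O(n^2)$ variables. Huber and Riedl [9] showed that the first has the tighter relaxation, and derived from it the $ab$-cuts for the second. In their examples they alternate between solving the relaxation and adding violated cuts, and finish after three and four rounds. They ask whether the cuts can be lifted, and whether other dual solutions give better coefficients.

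We study how long this loop can last. It is defined in Sec. 2. In Sec. 3 we show that, with general linear costs, most violated cuts can need $(n!)^{2-o(1)}$ rounds, far more than the number of feasible assignments. Neither a careful choice among the undominated most violated cuts nor lifting their $x$-coefficients avoids this. Sec. 4 shows that the exponent $2$ is best possible for extremal cuts.

**Remark 1 (Assumptions).** Throughout, $P$ and $D$ are nonnegative with zero diagonal, and need not be symmetric. The matrix $C$ is arbitrary, as in [13]. In [9] the linear term is written with a matrix of rank one. This plays no role in the definition of the cuts, but our lower bound does use a general $C$.

**Remark 2 (Notation).** A pair $(i,j)$ is a *cell* in row $i$ and column $j$. We write $x(i,S)=\sum_{l\in S}x_{il}$ and $t^+=\max\{t,0\}$. Logarithms have base 2.

## 2 Cutting planes for the QAP

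### 2.1 The linearization of Xia and Yuan

Following Kaufman and Broeckx [10], the variable $z_{ij}$ represents $x_{ij}\sum_{k\ne i,\,l\ne j}p_{ik}d_{jl}x_{kl}$. Let $l_{ij}$ and $u_{ij}$ be the minimum and the maximum of this expression over all $x\in X_n$ with $x_{ij}=1$. The linear relaxation $LXY$ minimizes $\sum_{i,j}z_{ij}+\langle C,x\rangle$ subject to $x\in LX_n$ and, for all cells,

$$z_{ij}\ge l_{ij}x_{ij},\qquad z_{ij}\ge\sum_{k\ne i,\,l\ne j}p_{ik}d_{jl}x_{kl}+u_{ij}(x_{ij}-1).\tag{1}$$

### 2.2 The $ab$-cuts of Huber and Riedl

Fix a cell $(a,b)$ and let $k\ne a$, $l\ne b$. The separation problem at $x^\star\in LX_n$ is

$$sep_{ab}(x^\star)=\min\Big\{\sum_{k,l}p_{ak}d_{bl}y_{kl}:\ \text{all row and column sums of } y \text{ equal } x^\star_{ab},\ \ 0\le y_{kl}\le x^\star_{kl}\Big\}.\tag{2}$$

It is feasible, as a decomposition of $x^\star$ into permutation matrices shows. A dual solution is a triple $(\alpha,\beta,\delta)$ with $\delta\ge0$ and $\alpha_k+\beta_l-\delta_{kl}\le p_{ak}d_{bl}$. By [9, Thm. 3], where the first two groups of multipliers have the opposite sign, each dual solution gives a valid inequality, the *$ab$-cut*

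$$z_{ab}\ge\Big(\sum_k\alpha_k+\sum_l\beta_l\Big)x_{ab}-\sum_{k,l}\delta_{kl}x_{kl}.\tag{3}$$

Adding a constant to $\alpha$ and subtracting it from $\beta$ does not change (3), so one $\alpha_k$ may be fixed to $0$. The vertices of the resulting dual polyhedron, and their cuts, are called *extremal*. They satisfy

$$\delta_{kl}=(\alpha_k+\beta_l-p_{ak}d_{bl})^+.\tag{4}$$

An $ab$-cut is *proper* if it is a convex combination of extremal $ab$-cuts. It is *most violated* at $x^\star$ if its right-hand side at $x^\star$ equals $sep_{ab}(x^\star)$.

The **cut loop** starts with $LXY$ and repeats the following steps.

1. Compute any optimal solution $(x^\star,z^\star)$ of the current linear program. Stop if $z^\star_{ab}\ge sep_{ab}(x^\star)$ for all cells.
2. For some or all cells with $z^\star_{ab}<sep_{ab}(x^\star)$, add one or more most violated proper $ab$-cuts.

A *round* is a pass in which cuts are added. Cuts are never removed.

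**Remark 3 (Proper cuts lose nothing).** This is the usual disjunctive argument [2]. Extend an optimal $y$ in (2) by $y_{ab}=x^\star_{ab}$ and zeros. Then $y$ and $x^\star-y$ are multiples of doubly stochastic matrices. Hence $(x^\star,sep_{ab}(x^\star))$ is a convex combination of points $(x,z_{ab})$ of the QAP.

Every valid linear inequality $z_{ab}\ge\ell(x)$ therefore has $\ell\le sep_{ab}$ on $LX_n$. Since $sep_{ab}$ is the maximum of the extremal cuts, the minimax theorem gives a proper cut that dominates $\ell$ on $LX_n$. So every undominated inequality of this form agrees on $LX_n$ with a proper cut. This includes the Pareto-optimal cuts of Magnanti and Wong [14].

### 2.3 Further results on strength and convergence

Hof and Walter [7] extended the comparison in [9]. They showed that the relaxation of Adams and Johnson dominates every formulation in which each constraint uses $z$-variables of a single row or a single column. Their result concerns the bound that can be reached, rather than the number of rounds.

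The cut loop is an instance of the methods of Kelley [11] and Benders [3]. Dadush et al. [5] point out the lack of general convergence guarantees for such loops. For perfect matchings, a carefully designed variant is polynomial [4]. An exponential example for Kelley's method, usually attributed to Nemirovski, appears in [15, Sec. 3.3]. It uses a nonpolyhedral function and an unfavourable choice among optimal solutions.

Making an algorithm simulate a counter is a familiar idea from lower bounds for the simplex method [12, 6]. Here the counter must be built from (1) and from transportation problems with costs of rank one. To reach the exponent $2$, almost all of the multipliers $\alpha_k,\beta_l$ must serve as separate digits. We are not aware of an earlier analysis of the number of rounds of $ab$-cuts.

## 3 A lower bound on the number of rounds

**Theorem 1.** *For every sufficiently large $n$ there are rational $n\times n$ matrices $P,D\ge0$ and $C$, of encoding length polynomial in $n$, and a number*

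$$T\ge\Big(\frac{n}{17\log n}\Big)^{2n}$$

*with the following properties.*

1. *Every run of the cut loop, with most violated proper cuts, has exactly $T$ rounds.*
2. *The cuts of the first $T-1$ rounds close less than a fraction $2^{-n}$ of the gap between $LXY$ and the QAP.*
3. *There is a single extremal $ab$-cut whose addition to $LXY$ makes the optimal $x$ unique and integral.*

We first show how (1) can confine the loop to a polytope of our choice, and then describe the instance. Prop. 1 identifies the cuts that are found, and Prop. 2 identifies the solutions that follow them.

### 3.1 Enforcing linear constraints

A *rule system* consists of the following data.

- A partition of $\{1,\dots,n\}$ into *blocks*, one of which is $\{a,a'\}$.
- A set of *allowed* cells, each with row and column in the same block. All four cells of $\{a,a'\}$ are allowed.
- For some rows $i\notin\{a,a'\}$, a *partner* row $\varphi(i)$ in another block.
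- For each column $j\notin\{a,a'\}$, a set $S_j$ that contains the block of $j$.

Each allowed cell $(i,j)$ whose row has a partner carries the *rule*

$$x_{ij}\le x(\varphi(i),S_j).$$

Any of the rules may be declared to be equations. Let $Y$ be the set of all $x\in LX_n$ that vanish outside the allowed cells and satisfy the rules.

Suppose that row $a$ of $P$, row $a$ of $D$ and a matrix $C^0$ are given. For $M>0$, put $p_{i\varphi(i)}=2M$ and put $d_{jl}=1$ for $l\notin S_j$. All remaining entries of $P$ and $D$ are zero. Define $C$ by

$$\langle C,x\rangle=\langle C^0,x\rangle+M\sum_{\text{equations}}\big(x(\varphi(i),S_j)-x_{ij}\big)+M\sum_{(i,j)\text{ not allowed}}x_{ij}.$$

**Lemma 1.** *Let $Y\neq\emptyset$. There is an $M$, of encoding length polynomial in that of the given data, such that the following holds for $LXY$ with any finite set of proper cuts. Every optimal solution has $x\in Y$ and violates no cut of a cell other than $(a,a)$. It minimizes $z_{aa}+\langle C^0,x\rangle$ subject to $x\in Y$ and the constraints containing $z_{aa}$, and this minimum is its objective value.*

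*Proof.* Let $x\in Y$ and $(i,j)\ne(a,a)$. We claim that $x$ is a convex combination of permutation matrices at which the product represented by $z_{ij}$ vanishes. This is clear if $x_{ij}=0$, or if row $i$ of $P$ or row $j$ of $D$ is zero.

In the remaining case $(i,j)$ carries a rule. Choose on each block a random permutation whose expectation is the restriction of $x$. The product is nonzero only if $i$ is assigned to $j$ and $\varphi(i)$ is assigned outside $S_j$. These two events concern different blocks, and by the rule their probabilities sum to at most $1$. We can therefore couple the blocks so that the events are disjoint. This proves the claim.

Consequently, for $x\in Y$, the value $z_{ij}=0$ satisfies (1) and all cuts of the cell $(i,j)$.

Now let $x\in LX_n$ be arbitrary. Let $G(x)$ be $\langle C^0,x\rangle$ plus the largest lower bound on $z_{aa}$ in the current program. There are finitely many extremal $aa$-cuts, and they do not depend on $M$. So $G$ has a Lipschitz constant $\theta_1$ that depends neither on $M$ nor on the chosen cuts.

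Let $\operatorname{viol}(x)$ be the total violation of the rules plus the sum of $x$ over the cells that are not allowed. Constraints (1) give $z\ge0$, and for a cell with a rule they give

$$z_{ij}\ge2M\big(x_{ij}-x(\varphi(i),S_j)\big).$$

As $2t^+-t=|t|$, the objective is at least $G(x)+M\operatorname{viol}(x)$. For $x\in Y$ the value $G(x)$ is attained, by the claim.

By Hoffman's error bound [8], there is a constant $\theta_2$ such that every $x\in LX_n$ has distance at most $\theta_2\operatorname{viol}(x)$ from $Y$. If $M>\theta_1\theta_2$, no point outside $Y$ is optimal, and the assertions follow. By Cramer's rule, $\theta_1$ and $\theta_2$ can be chosen with polynomial encoding length. ∎

The intersections of $S_j$ with different blocks can be chosen independently. Unless we say otherwise, $S_j$ contains a block entirely, which makes the corresponding rules void. We call a matrix *connected* on a block if its positive cells connect all rows and columns of the block. Two kinds of blocks will be used repeatedly.

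**Vector blocks.** On indices $1,\dots,r$, allow all cells of row $r$, and the cells $(h,h)$ and $(h,h+1)$ for $h<r$. Row $r$, the *head row*, can be any probability vector. It determines the block, because $x_{h,h+1}=1-x_{hh}$ is the sum of its first $h$ entries. The block is connected if the first and last entries of the head row are positive.

**Equation blocks.** On indices $1,2,3,4$, allow the cells $(h,h)$ and $(h,h+1)$, cyclically. The four diagonal entries are then equal. Give partners to rows $1$ and $3$, and declare the rules of $(1,1)$ and $(3,3)$ to be equations. This equates any two partial row sums $x(i,S)$ and $x(i',S')$ of other blocks. The block is connected if their common value lies strictly between $0$ and $1$.

### 3.2 The instance

Let $m\ge1$, let $N\ge2$ be even, and put

$$L=2m+1,\qquad H=L+2L(L+2N).$$

Let $R$ be the least power of two with $R\ge N(H+L)$, and let $q=2\log R$. Note that $H>2L$ and $R>2(N+L)+1$.

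**The scale.** Take a vector block with head row $(\nu_0,\gamma,\gamma',\rho,\nu_1,\dots,\nu_q)$. Use equation blocks to impose

$$\nu_h=\nu_0+\dots+\nu_{h-1}\quad(1\le h\le q),\qquad\gamma+\gamma'=\nu_0+\dots+\nu_q.$$

With $\eta=\nu_0$ we get $\nu_h=2^{h-1}\eta$ for $h\geq1$, $\gamma+\gamma'=R^2\eta$ and $\rho=1-2R^2\eta$. In particular,

$$\gamma,\qquad R\eta,\qquad(R+1)\eta,\qquad1-2R\eta$$

are partial sums of the head row. One more equation block imposes $x_{aa}=(R+1)\eta$.

We add four *copies* of this vector block. The head row of a copy has the original head row as its partner, and each entry has a rule equating it with the original entry.

**The main block.** It consists of indices $v_0,\dots,v_L$, indices $w_0,\dots,w_L$, and a set $K$ of $N$ indices grouped into pairs $\{k,k^*\}$. Give every index other than $a$ two weights:

| index | first of a pair | second of a pair | $v_h$ | $w_h$ | outside the main block |
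|---|---|---|---|---|---|
| $(\hat p,\hat d)$ | $(H,-H)$ | $(-H,H)$ | $(0,h)$ | $(h,0)$ | $(0,0)$ |

Put $p_{ak}=H+\hat p_k$ and $d_{al}=H+\hat d_l$ for $k,l\ne a$. These entries are nonnegative. We call $\hat p_k\hat d_l$ the *cost* of the cell $(k,l)$. The allowed cells of the main block are:

- the diagonal cells, of cost $-H^2$ on $K$ and $0$ elsewhere;
- the cells $(k,k^*)$ for $k\in K$, of cost $H^2$;
- the *ring cells*, of cost $0$, which lead from each term of the cyclic sequence $v_0,\dots,v_L,w_L,\dots,w_0$ to the next;
- the cells $(k,v_h)$ and $(w_h,k)$ for $k\in K$ and $0\le h\le L$.

For fixed $k$, the cells $(k,v_h)$ form its *row digit*, and the cells $(w_h,k)$ form its *column digit*. In one of the two the costs are $-Hh$, and we give the cell the *position* $t=h$. In the other they are $Hh$, and we give the cell the position $t=L-h$. Thus position $t$ costs $-Ht$ in one digit of $k$ and $H(L-t)$ in the other.

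Number the $2N$ digits $0,\dots,J$, where $J=2N-1$, and let $\xi_{it}$ be the entry of $x$ at position $t$ of digit $i$. In digit $0$ we keep only the positions $0$ and $L$ allowed. We impose the rules

$$x_{kk}=R\eta,\quad x_{kk^*}=1-2R\eta\quad(k\in K),\qquad x_{w_0v_0}=R\eta,\qquad\xi_{0L}=\gamma,\qquad\xi_{it}\le\gamma\quad(t\text{ odd}).$$

To see that they fit into a rule system, form four classes of rows: the first members of the pairs, the second members, the $w_h$ with $h$ even, and the $w_h$ with $h$ odd. Each class has the head row of its own copy as partner. Within any column, all allowed cells from one class require the same right-hand side, or none. So $S_j$ can be chosen separately on each copy.

Altogether we have used $N+4m+9q+34$ indices. Any further indices form singleton blocks with an allowed diagonal cell.

**The polytope.** The points of $Y$ correspond exactly to the solutions of

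$$\begin{gathered}0\le\eta\le\bar\eta:=\frac1{2R^2},\qquad\xi\ge0,\qquad\sum_t\xi_{it}=R\eta\quad\text{for all }i,\\ \xi_{it}\le\gamma=\xi_{0L}\quad(t\text{ odd}),\qquad\xi_{0t}=0\quad(0<t<L).\end{gathered}\tag{5}$$

Indeed, the ring cell leaving $v_h$ must equal $R\eta$ plus the digit entries in the columns $v_0,\dots,v_h$. The ring cell entering $w_h$ must equal $R\eta$ plus the digit entries in the rows $w_0,\dots,w_h$. Both formulas give $(N+1)R\eta$ for $(v_L,w_L)$. No ring cell exceeds this value, which is less than $1/2$. The diagonal entries of the $v_h$ and $w_h$ are therefore determined and exceed $1/2$.

For $\eta=0$, system (5) describes a single point $x^0$, which is a permutation matrix.

### 3.3 The cuts that are found

Put $\zeta=(z_{aa}-l_{aa}x_{aa})/H$ and $\lambda=x_{aa}$. On $Y$ we have $\lambda=(R+1)\eta\le1/R$. The identity

$$p_{ak}d_{al}=\hat p_k\hat d_l+(H\hat p_k+H^2)+H\hat d_l\tag{6}$$

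shows that the coefficients $p_{ak}d_{al}$ differ from the costs only by row and column constants.

**Lemma 2.** *For $x\in Y$, the two constraints (1) of the cell $(a,a)$ are together equivalent to $\zeta\ge0$.*

*Proof.* The first constraint is $\zeta\ge0$. For the second, delete row and column $a$ from $x$ and raise $x_{a'a'}$ from $\lambda$ to $1$. The result is doubly stochastic, so

$$\sum_{k,l\ne a}p_{ak}d_{al}x_{kl}\le u_{aa}-H^2(1-\lambda).$$

The second constraint therefore follows from the first if $\lambda(u_{aa}-l_{aa})\le H^2(1-\lambda)$. Only $N+L$ rows have $\hat p_k\ne0$, so (6) gives $u_{aa}-l_{aa}\le2(N+L)H^2$. The required inequality follows from $\lambda\le1/R$ and $R>2(N+L)+1$. ∎

We say that $x\in Y$ *shows* the vector $\tau=(\tau_0,\dots,\tau_J)$ if $\eta>0$ and every digit $i$ has $\xi_{i\tau_i}>\eta$ and $\xi_{it}=0$ for $t>\tau_i$.

**Proposition 1.** *If $x^\star\in Y$ shows $\tau$, then every proper $aa$-cut that is most violated at $x^\star$ coincides on $Y$ with*

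$$\zeta+\sum_{i,t}(t-\tau_i)^+\,\xi_{it}\ \ge\ B_\tau\,\eta,\qquad B_\tau=N(H+L)-\sum_i\tau_i.\tag{7}$$

*Proof.* By (6), replacing $p_{ak}d_{al}$ by the costs $\hat p_k\hat d_l$ translates $\alpha$ and $\beta$ and leaves $\delta$ unchanged. It changes $\sum\alpha_k+\sum\beta_l$ and $l_{aa}$ by the same constant, so it does not affect the bound that a cut gives on $\zeta$. We work with the costs from now on.

Any two indices satisfy $(\hat p_k-\hat p_l)(\hat d_k-\hat d_l)\le0$. By the rearrangement inequality the identity is a cheapest assignment, and $l_{aa}$ becomes $-NH^2$.

*A primal solution.* We construct a solution $y$ of (2), with $\eta$ and $\lambda$ evaluated at $x^\star$. Call a cell *free* if $0<y_{kl}<x^\star_{kl}$.

1. Put $y_{a'a'}=\lambda$.
2. On the vector, equation and singleton blocks put $y=\lambda x^\star$. Since $\eta>0$, the matrix $x^\star$ is connected on each of them, and all its positive cells there are free.
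3. On the main block put $y_{kk}=R\eta$ for $k\in K$. Put $y=\eta$ at position $\tau_i$ of each digit $i$ and at $(w_0,v_0)$. The remaining digit cells and the cells $(k,k^*)$ get $0$. Complete the ring cells and the diagonal cells of the $v_h,w_h$ so that all row and column sums are $\lambda$.

In the third item, each ring cell receives $\eta$ plus the values of $y$ on the digit cells described after (5). Its value thus lies in $[\eta,(N+1)\eta]$ and is smaller than that of $x^\star$. The diagonal cells of the $v_h,w_h$ receive values in $[(R-N)\eta,\lambda]$, and $\lambda<1/2$. So the ring cells, these diagonal cells and the cells at the positions $\tau_i$ are free. They connect all rows and columns of the main block.

*A dual solution.* For $k\in K$, let $\alpha_k$ be the cost of the free cell in its row digit, and let $\beta_k$ be the cost of the free cell in its column digit. Set all other entries of $\alpha$ and $\beta$ to zero, and define $\delta$ by (4). Since $|\alpha_k+\beta_l|\le2HL<H^2$, the values of $\delta$ on allowed cells are

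- $\alpha_k+\beta_k+H^2$ at $(k,k)$ for $k\in K$;
- $H(t-\tau_i)^+$ at position $t$ of digit $i$;
- zero elsewhere.

Thus $\delta_{kl}>0$ only where $y_{kl}=x^\star_{kl}$, and the dual constraint is tight wherever $y_{kl}>0$. Both solutions are optimal.

At an arbitrary point of $Y$, the cut of this dual solution reads

$$H\zeta\ \ge\ \sum_{k\in K}(\alpha_k+\beta_k+H^2)(x_{aa}-x_{kk})-H\sum_{i,t}(t-\tau_i)^+\xi_{it}.$$

Here $x_{aa}-x_{kk}=\eta$ and $\sum_{k\in K}(\alpha_k+\beta_k)=H(NL-\sum_i\tau_i)$. This gives (7).

*Uniqueness.* Let $(\alpha',\beta',\delta')$ be any optimal extremal dual solution. By complementary slackness with $y$, the sum $\alpha'_k+\beta'_l$ equals the cost on every free cell. On each block other than $\{a,a'\}$ we therefore have $\alpha'=\alpha+c$ and $\beta'=\beta-c$ for some constant $c$. This constant cancels in the coefficient of $x_{aa}$. By (4), it also leaves $\delta$ unchanged on the cells of the block.

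The remaining block has $\alpha'_{a'}+\beta'_{a'}=\delta'_{a'a'}$. It contributes $\delta'_{a'a'}(x_{aa}-x_{a'a'})$, which vanishes on $Y$. Hence every most violated extremal cut coincides with (7) on $Y$. A most violated proper cut is a convex combination of these. ∎

### 3.4 The solutions that follow

A *state* is a pair $s=(\sigma,f)$ with $\sigma\in\{0,\dots,m\}^J$ and $f\in\{0,1\}$. Order the states lexicographically by $(\sigma_J,\dots,\sigma_1,f)$. Let $j(\sigma)$ be the least $i\ge1$ with $\sigma_i<m$, and let $j(\sigma)=J$ if there is none. Define $\tau(s)$ by

$$\tau_0=fL,\qquad\tau_i=\begin{cases}2\sigma_i+f&\text{if }1\le i\le j(\sigma),\\ 2\sigma_i&\text{if }i>j(\sigma).\end{cases}$$

Even positions store the digits of a counter, and odd positions announce its next step. When digit $i$ advances, the cut that announced the step has coefficient $1$ on the new entry. The earlier cuts with the same higher digits have coefficient at least $2$. They are satisfied without the lower digits, which can therefore start again.

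Let $\mu_i=\sum_{t\text{ odd}}\xi_{it}$. For $1\le i\le J$ define

$$\Lambda_{ir}=\xi_{i,2r}+2\xi_{i,2r+1}\quad(1\le r<m),\qquad\Lambda_{im}=\xi_{i,2m}+2\xi_{i,2m+1}+\sum_{k>i}\mu_k.$$

We minimize, lexicographically, the list

$$\zeta,\ \ -\eta,\ \ \Lambda_{Jm},\dots,\Lambda_{J1},\ \ \Lambda_{J-1,m},\dots,\Lambda_{11},\ \ \gamma.\tag{8}$$

**Proposition 2.** *Let $s$ be a state. Consider the constraints $x\in Y$, $\zeta\ge0$, and (7) for $\tau(s')$ for all states $s'<s$. Every lexicographic minimizer of (8) has $\zeta=0$ and $\eta=\bar\eta$, and shows $\tau(s)$. All later entries of (8) lie in $[0,R\bar\eta]$ at such a point.*

*Proof.* Write $s=(\sigma,f)$ and $j=j(\sigma)$. We measure $\xi$ and $\gamma$ in units of $\bar\eta$. All numbers $B_\tau$ lie in $[N(H-L),N(H+L)]$. They are thus at most $R$, and any two differ by at most $\Delta=2NL$.

For each $i\ge1$ with $\sigma_i\ge1$, let $s^i$ be the state with $f=1$ whose digits above $i$ are those of $\sigma$, whose digit $i$ is $\sigma_i-1$, and whose lower digits are all $m$. Then $s^i<s$, and

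$$\tau_k(s^i)=2\sigma_k\quad(k>i),\qquad\tau_i(s^i)=2\sigma_i-1,\qquad\tau_k(s^i)=L\quad(k<i).$$

Let $s^0=(\sigma,0)$, and abbreviate $B^i=B_{\tau(s^i)}$. Put $g=fB^0/(L+j)$. If $f=1$, the choice of $H$ gives $g\ge\Delta$.

*A feasible point.* Put $\zeta=0$, $\eta=\bar\eta$ and $\gamma=\xi_{0L}=g$. Put $\xi_{i,2\sigma_i+1}=g$ for $1\le i\le j$, and let all other odd positions be zero. For each $i$ with $\sigma_i\ge1$, determine $\xi_{i,2\sigma_i}$ from

$$\xi_{i,2\sigma_i}+2\xi_{i,2\sigma_i+1}+\sum_{k>i}\mu_k=B^i.\tag{9}$$

We claim that $\xi_{i,2\sigma_i}\ge\Delta$. This is clear for $f=0$. For $f=1$ it follows from

$$\xi_{i,2\sigma_i}\ge B^0-\Delta-(j+1)g=(L-1)g-\Delta\ge\Delta.$$

The entries assigned so far sum to at most $R$ in each digit. Put the remainder at position $0$. Then (5) holds.

We now verify (7) for each $s'=(\sigma',f')<s$. If $\sigma'=\sigma$, then $f=1$ and $s'=s^0$. The left-hand side is $(L+j)g=B^0$, as required.

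Otherwise let $i$ be the largest index with $\sigma'_i\ne\sigma_i$. Then $\sigma'_i<\sigma_i$ and $j(\sigma')\le i$. Hence $\tau_k(s')=2\sigma_k$ for $k>i$, and $\tau_i(s')\le2\sigma_i-1$. There are two cases.

1. If $\tau_i(s')=2\sigma_i-1$, then $s'=s^i$, and (7) follows from (9).
2. If $\tau_i(s')\le2\sigma_i-2$, then by (9) the left-hand side is at least $B^i+\xi_{i,2\sigma_i}\ge B^i+\Delta\ge B_{\tau(s')}$.

So the point is feasible. If $\sigma_i<m$, then $i\ge j$, and no odd position is used in a digit above $i$. The point therefore satisfies

$$\Lambda_{ir}=B^i\ \text{ if } r=\sigma_i,\qquad\Lambda_{ir}=0\ \text{ if } r\ne\sigma_i.\tag{10}$$

*The minimizers.* Consider any lexicographic minimizer. Comparison with our point gives $\zeta=0$ and $\eta=\bar\eta$. We prove (10) for it by induction along the list (8). At each step it suffices to show that the entry cannot be smaller than (10) states. For $r\ne\sigma_i$ this follows from nonnegativity.

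Let $r=\sigma_i$. By the earlier entries, every digit $k\ge i$ vanishes above position $2\sigma_k+1$. The inequality (7) of $s^i$ thus reads

$$\xi_{i,2\sigma_i}+2\xi_{i,2\sigma_i+1}+\sum_{k>i}\xi_{k,2\sigma_k+1}\ge B^i.$$

If $\sigma_i=m$, the left-hand side is at most $\Lambda_{im}$. If $\sigma_i<m$, the sum over $k$ vanishes because $\Lambda_{im}=0$. In both cases $\Lambda_{i\sigma_i}\ge B^i$. This proves (10).

It remains to consider $\gamma$. Comparison with our point gives $\gamma\le g$. If $f=0$, then $\gamma=0$ and all odd positions vanish. If $f=1$, the odd positions vanish in all digits above $j$, since $j=J$ or $\Lambda_{jm}=0$. The inequality (7) of $s^0$ then gives

$$(L+j)g=B^0\le L\gamma+\sum_{i=1}^j\xi_{i,2\sigma_i+1}\le(L+j)\gamma.$$

Hence $\gamma=g$ and $\xi_{i,2\sigma_i+1}=g$ for $1\le i\le j$.

In both cases each digit $i$ vanishes above position $\tau_i(s)$. Its entry at that position is $g$ if the position is odd, $R$ if it is $0$, and $B^i$ otherwise. Each of these values exceeds one unit, so the minimizer shows $\tau(s)$. ∎

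*Proof (Thm. 1).* Let $F_1,F_2,\dots$ be the entries of (8) after $\zeta$. They are linear functions of $x$. Define

$$\langle C^0,x\rangle=-l_{aa}x_{aa}+\sum_{h\ge1}\varepsilon^hF_h(x),$$

so that $z_{aa}+\langle C^0,x\rangle=H\zeta+\sum_h\varepsilon^hF_h$.

Consider the polyhedra given by $x\in Y$, $\zeta\ge0$ and any set of inequalities (7). Their coefficients are integers of polynomial magnitude, so their vertices have encoding length bounded by a single polynomial in $n$. Hence there is an $\varepsilon>0$ of polynomial encoding length for which, on all these polyhedra, the minimizers of the objective are the lexicographic minimizers of (8). We also require $2R\varepsilon<2^{-n}$. Then we choose $M$ by Lemma 1.

We show by induction that the rounds correspond to the states in increasing order. Suppose that the cuts added so far coincide on $Y$ with the inequalities (7) of the states before $s$. By Lemmas 1 and 2 and Prop. 2, every optimal solution lies in $Y$, has $\zeta=0$ and shows $\tau(s)$. No cell other than $(a,a)$ has a violated cut. By Prop. 1, every most violated proper $aa$-cut coincides on $Y$ with (7) for $\tau(s)$. This cut is indeed violated, because its left-hand side is zero. The induction is complete.

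The last state has $\tau=(L,\dots,L)$, and its cut is

$$\zeta\ge N(H-L)\eta.\tag{11}$$

Whenever (11) is present, with or without the earlier cuts, the lexicographic minimum has $\zeta=\eta=0$. The optimal solution is then the permutation matrix $x^0$, with value $0$. Since $x^0_{aa}=0$, we have $sep_{aa}(x^0)=0$, and the loop stops. This proves the third statement, and the first with

$$T=2(m+1)^{2N-1}.$$

The value of $LXY$ is $-\varepsilon\bar\eta$, and that of the QAP is $0$. By Prop. 2, the value after $T-1$ rounds is at most $-\varepsilon\bar\eta+2\varepsilon^2R\bar\eta$. This proves the second statement.

Finally, take $m=\lfloor n/\log n\rfloor$ and the largest even $N$ with $N+4m+9q+34\le n$. As $q=O(\log n)$, we have $2N-1\ge2n-8m-O(\log n)$. Therefore

$$T\ \ge\ \Big(\frac n{\log n}\Big)^{2n}n^{-8m-O(\log n)}\ \ge\ \Big(\frac n{16\log n}\Big)^{2n}2^{-O(\log^2n)},$$

which gives the claimed bound for large $n$. ∎

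**Remark 4.** The relaxation of Adams and Johnson implies (1) and all $ab$-cuts; see Thm. 1 and the proof of Thm. 3 in [9], or [7, Thm. 7]. By the third statement of Thm. 1, its bound is exact on our instances.

**Example 1 (The first steps of the counter).** Let $m=1$ and $N=2$. Then $L=3$, $H=45$ and $B_\tau=96-\sum_i\tau_i$. The table lists the first five solutions constructed in Prop. 2, in units of $\bar\eta$.

| round | nonzero entries outside position $0$ | $(\tau_3,\tau_2,\tau_1,\tau_0)$ | $B_\tau$ |
|---|---|---|---|
| 1 | none | $(0,0,0,0)$ | 96 |
| 2 | $\xi_{03}=\xi_{11}=24$ | $(0,0,1,3)$ | 92 |
| 3 | $\xi_{12}=92$ | $(0,0,2,0)$ | 94 |
| 4 | $\xi_{03}=\xi_{13}=\xi_{21}=94/5,\ \ \xi_{12}=178/5$ | $(0,1,3,3)$ | 89 |
| 5 | $\xi_{22}=89$ | $(0,2,0,0)$ | 94 |

In round 5, the entry $\xi_{22}$ satisfies the fourth cut with equality and contributes $178$ to each of the first three. Digit 1 therefore returns to position $0$. The loop ends after 16 rounds.

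## 4 A matching upper bound

The construction uses nearly as many cuts as the dual polyhedra have to offer.

**Theorem 2.** *Let $n\ge2$. On every instance, a run of the cut loop that adds only extremal cuts has at most $n^2(n-1)^{2n-4}\le n^{2n-2}$ rounds.*

*Proof.* Every round adds a cut that was not present before, so it suffices to count extremal cuts. Fix $(a,b)$ and an extremal dual solution. Consider the bipartite graph on the rows $k\ne a$ and the columns $l\ne b$ whose edges are the cells with $\alpha_k+\beta_l=p_{ak}d_{bl}$.

Suppose that this graph is disconnected. Choose a component that does not contain the row whose multiplier is fixed. Add $t$ to its entries of $\alpha$ and subtract $t$ from its entries of $\beta$. For small $|t|$, the vector $\delta$ in (4) is an affine function of $t$. The solution is then the midpoint of two other dual solutions, a contradiction.

So the graph contains a spanning tree. This tree determines $\alpha$ and $\beta$, and hence $\delta$. The complete bipartite graph $K_{n-1,n-1}$ has $(n-1)^{2n-4}$ spanning trees, and there are $n^2$ cells $(a,b)$. ∎

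**Corollary 1.** *Over instances with $P,D\ge0$ and general linear costs, the worst-case number of rounds with most violated extremal $ab$-cuts is*

$$2^{\,2n\log n-O(n\log\log n)}=(n!)^{2-o(1)},$$

*however ties are broken in the relaxations and in the separation problems.*

## 5 Outlook

With general linear costs, the loop of most violated proper $ab$-cuts can take roughly the square of the number of assignments to reach a bound that one cut provides. For extremal cuts the exponent is best possible. On our instances all most violated proper cuts agree on the polytope to which the iterates are confined, so no choice among them shortens the run.

The lower bound concerns the loop without branching, and it uses coefficients of exponential magnitude. We do not know whether it persists for symmetric matrices, for a linear term of rank one, or for polynomially bounded integer data.

It also does not cover rules that give up maximal violation, and our instances show how much such a rule can gain. In every round, the violation of the decisive cut (11) is at least a fraction $(H-L)/(H+L)=1-O(1/n)$ of the maximum. A worst-case improvement in the choice of coefficients therefore has to use dual solutions that are not optimal, or cuts that are dominated.

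## References

1. Adams, W.P., Johnson, T.A.: Improved linear programming-based lower bounds for the quadratic assignment problem. DIMACS Ser. Discrete Math. Theoret. Comput. Sci. **16**, 43–75 (1994)
2. Balas, E.: Disjunctive programming: properties of the convex hull of feasible points. Discrete Appl. Math. **89**, 3–44 (1998)
3. Benders, J.F.: Partitioning procedures for solving mixed-variables programming problems. Numer. Math. **4**, 238–252 (1962)
4. Chandrasekaran, K., Végh, L.A., Vempala, S.S.: The cutting plane method is polynomial for perfect matchings. Math. Oper. Res. **41**, 23–48 (2016)
5. Dadush, D., Hojny, C., Huiberts, S., Weltge, S.: A simple method for convex optimization in the oracle model. arXiv:2011.08557
6. Disser, Y., Friedmann, O., Hopp, A.V.: An exponential lower bound for Zadeh's pivot rule. Math. Program. **199**, 865–936 (2023)
7. Hof, H.A., Walter, M.: Geometry of the reformulation-linearization-technique: domination of disjunctions. arXiv:2511.13805 (2025)
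8. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265 (1952)
9. Huber, C., Riedl, W.F.: The quadratic assignment problem: the linearization of Xia and Yuan is weaker than the linearization of Adams and Johnson and a family of cuts to narrow the gap. arXiv:1710.02472 (2017)
10. Kaufman, L., Broeckx, F.: An algorithm for the quadratic assignment problem using Benders' decomposition. European J. Oper. Res. **2**, 207–211 (1978)
11. Kelley, J.E.: The cutting-plane method for solving convex programs. J. Soc. Indust. Appl. Math. **8**, 703–712 (1960)
12. Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Inequalities III, pp. 159–175. Academic Press (1972)
13. Koopmans, T.C., Beckmann, M.: Assignment problems and the location of economic activities. Econometrica **25**, 53–76 (1957)
14. Magnanti, T.L., Wong, R.T.: Accelerating Benders decomposition: algorithmic enhancement and model selection criteria. Oper. Res. **29**, 464–484 (1981)
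15. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
16. Xia, Y., Yuan, Y.X.: A new linearization method for quadratic assignment problems. Optim. Methods Softw. **21**, 805–818 (2006)
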